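# Limits of Time-Varying Linear Dynamic Detection of Replay Attacks in LQG Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khazraei, Kebriaei and Rajaei Salmasi reveal replay attacks with a time-invariant filter that makes the Kalman residue diverge exponentially. We bound what can be gained, at the same average LQG loss, by replacing this filter with any strictly causal linear time-varying filter of any order. The nominal controller is assumed stable, which is the case where a detector is needed. Let $\delta$ be the best time-invariant divergence rate. If a certain transfer function peaks on the real axis, no such filter exceeds an explicit rate $\Phi(\delta)\le\min\{\delta^2,e^{1/(2e)}\delta\}$, and $\Phi(\delta)$ is the best possible bound for every $\delta>1$. Without the peak condition, no such filter exceeds $\min\{\delta^6,3\delta\}$, and the exponent 6 cannot be lowered below 3. Scalar periodic filters approach the time-varying optimum. We also find the exact asymptotic minimum loss at slow and fast rates. At fast rates, time variation divides the loss by one plus the relative degree of the plant.

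## I. INTRODUCTION

In a replay attack, recorded measurements are sent to the controller while the plant is being disrupted. Mo and Sinopoli [1] showed that the Chi-square test misses this attack when the LQG controller is itself a stable system. Their remedy was a noisy watermark in the control input, later optimized in [2], [3].

Khazraei, Kebriaei and Rajaei Salmasi [4] generate the added signal from the residue instead. Their time-invariant filter preserves closed-loop stability but makes the residue grow like $\delta^t$ under replay. They minimize the LQG loss for a given $\delta$ by nonconvex programming.

Several later designs vary the watermark in time, using periodic schedules [5], parsimonious policies [6] or randomly delayed feedback [7]. It is natural to ask how much time variation could improve the method of [4]. The loss is a time average, so a time-varying filter may spend its budget in rare pulses of very high gain.

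Existing bounds do not settle this question. Stability radii [8] constrain the gain at every instant. Gronwall-type estimates [9, Ch. 9] allow averaged perturbations, but their constants depend on a Lyapunov function. The closest results come from Gaussian feedback communication. Elia [10] identified the linear codes of Schalkwijk and Kailath [11] and Butman [12] with feedback loops around unstable systems. Feedback capacity has been characterized in [13], [14], and stationary first- and second-order codes are studied in [15]. Capacity, however, governs the *sum* of the unstable exponents. The criterion of [4] is the *largest* exponent, which can be much smaller.

For strictly causal linear detectors and a stable nominal controller, this paper makes the following contributions.

1. We bound the rate of every time-varying detector by a frequency-domain quantity (Theorem 1). Scalar periodic detectors approach the optimal rate (Theorem 2).
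2. For plants with a real peak, defined in Section III, we determine exactly the largest possible improvement of the optimal rate of [4] (Theorem 3). The exponent $\log\delta$ can at most double, and $\delta$ can grow by at most 20.2%.
3. For all plants, the exponent can grow by at most a universal factor (Theorem 4). The best factor lies between 3 and 6. We do not determine it exactly.
4. We find the asymptotic minimum loss as $\delta\downarrow1$ and as $\delta\to\infty$. For plants of order $n$ with a real peak, the largest saving in loss is a factor of order $n$ (Theorem 5).

Nonlinear detectors are not covered.

## II. PRELIMINARIES

### A. System Model

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\nu(t),$$
with $x\in\mathbb R^n$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

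### B. Controller Structure

The cost is the long-run average of $\mathbb E(x^TWx+u^TUu)$, where $W\succeq0$ and $U\succ0$. We assume that the control and filter Riccati equations have stabilizing solutions $P$ and $\Sigma_e$. Put
$$S=B^TPB+U,\quad K=-S^{-1}B^TPA,\quad H=C\Sigma_eC^T+R,\quad L=\Sigma_eC^TH^{-1}.$$
With the residue $r(t)=y(t)-C\hat x(t|t-1)$ and the detector signal $\xi$, the controller is
$$\hat x(t)=\hat x(t|t-1)+Lr(t),\quad u(t)=K\hat x(t)+\xi(t),\quad \hat x(t+1|t)=A\hat x(t)+Bu(t).$$
It starts from $\hat x(0|-1)=0$, with $x(0)\sim\mathcal N(0,\Sigma_e)$ independent of the noises. Define $\Gamma=(A+BK)(I-LC)$ and
$$G(z)=-H^{-1/2}C(zI-\Gamma)^{-1}BS^{-1/2}=\sum_{j\ge1}G_jz^{-j}.$$

**Standing assumption.** $\Gamma$ is Schur and $G\ne0$.

The first index $j$ with $G_j\neq0$ is the relative degree of the plant, since state feedback and output injection preserve the first nonzero Markov parameter.

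**Remark 1.** Every real scalar polynomial in $z^{-1}$ of degree $n$ without constant term occurs as $G$. Take a minimal realization $(A,B,C)$ of $-G$, with $W=Q=0$ and $U=R=1$. Then $K=0$, $L=0$ and $\Gamma=A$. Our examples are specified in this way.

## III. PROBLEM FORMULATION

### A. Detector Model

The detector of [4] is
$$\zeta(t+1)=\tilde A\zeta(t)+\tilde M\big(y(t)-C\hat x(t)\big),\qquad \xi(t)=\tilde K\zeta(t),\tag{1}$$
with $\tilde A$ Schur. We take $\zeta(0)=0$. Its input equals $RH^{-1}r(t)$, so (1) is a general stable, strictly causal filter of the residue.

Normalize the signals as $\rho_t=H^{-1/2}r(t)$ and $v_t=S^{1/2}\xi(t)$. A *time-varying detector* is any real kernel $F$ with
$$v_t=\sum_{0\le s<t}F_{ts}\rho_s,\qquad a_t:=\sum_{0\le s<t}\|F_{ts}\|_F^2\ \text{ bounded in }t.$$
It is $N$-periodic if $F_{t+N,s+N}=F_{ts}$.

Without attack, $\rho$ is standard white noise, the estimation error is independent of the residues seen so far, and all second moments are bounded. Completing the square in the cost therefore shows that the *loss*, the excess over the optimal LQG cost, is
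$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|v_t|^2=\limsup_{T\to\infty}\frac1T\sum_{t<T}a_t .$$

### B. Attack Model

The attacker records the measurements on a fixed finite interval and then replays them in a loop. Our upper bounds hold more generally for every *subexponential* delivered sequence, meaning $\limsup|y(t)|^{1/t}\le1$.

For any delivered sequence,
$$\hat x(t+1|t)=\Gamma\hat x(t|t-1)+(A+BK)Ly(t)+B\xi(t).$$
Hence
$$\rho=e+Gv,\qquad v=F\rho,\tag{2}$$
where $e$ is the normalized residue that the same data would produce with $\xi=0$. The filter $y\mapsto e$ and its inverse have the Schur state matrices $\Gamma$ and $A+BK$. Thus $e$ is subexponential exactly when $y$ is.

Let $E_T=\sum_{0\le t<T}|\rho_t|^2$ be the accumulated Chi-square statistic. By Cauchy–Schwarz,
$$|v_t|^2\le a_tE_t.\tag{3}$$
The *growth* produced by $y$ is $\limsup_T(1+E_T)^{1/(2T)}$. The *rate* of a detector is the supremum of the growth over subexponential $y$. This agrees with the criterion of [4], as we now check.

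**Proposition 1.** *For an $N$-periodic detector, a replay whose recording starts at time $N$ or later almost surely produces growth equal to the rate. The rate of (1) is the larger of 1 and the spectral radius of*
$$\Delta=\begin{bmatrix}\Gamma&B\tilde K\\-\tilde MC(I-LC)&\tilde A\end{bmatrix}.$$

*Proof.* The map $y\mapsto\rho$ is linear, causal and $N$-periodic. Let $\delta_1$ be the largest growth produced by a coordinate impulse at one of the times $0,\dots,N-1$. By periodicity, the kernel of the map is $O(\gamma^{t-s})$ for every $\gamma>\delta_1$. So the rate is $\delta_1$.

If $\delta_1>1$, the inputs with smaller growth form a subspace that misses one of those impulses. Given all later delivered measurements, $(y(0),\dots,y(N-1))$ has a Gaussian density. It therefore almost surely avoids the corresponding proper affine subspace.

For (1), with normalized transfer function $F(z)$, a Schur complement gives
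$$\det(zI-\Delta)=\det(zI-\Gamma)\det(zI-\tilde A)\det(I-G(z)F(z)).$$
So in $|z|>1$ the poles of $(I-GF)^{-1}$ are the eigenvalues of $\Delta$. ∎

### C. Optimization Problem

For $\epsilon>0$, let $\delta_{TI}(\epsilon)$ and $\delta_{TV}(\epsilon)$ be the suprema of the rates with loss at most $\epsilon$. The first is over detectors (1), and the second is over all time-varying detectors. For $\delta>1$, let $J_{TI}(\delta)$ and $J_{TV}(\delta)$ be the corresponding infima of the loss with rate at least $\delta$.

The function
$$M(\gamma)=\max_{|z|=\gamma}\|G(z)\|,\qquad\gamma\ge1,$$
is continuous and decreasing. Let $\delta_\circ(\epsilon)>1$ be the unique root of
$$\epsilon M(\delta)^2=\delta^2-1.$$
The plant has a *real peak at $\delta$* if $M(\delta)$ is attained at $z=\delta$ or $z=-\delta$. This holds for every $\delta$ if $n=1$, or if all nonzero entries of the $G_j$ have the same sign.

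**Remark 2.** Our upper bounds apply to each realization of a randomly switched kernel that meets the budget. They therefore cover secret switching that is independent of the noise. Note also that the rate concerns the accumulated statistic. A pulsed detector need not raise an alarm at every sample.

## IV. LIMITS OF LINEAR DYNAMIC DETECTORS

### A. Time-Invariant Detectors

The benchmark is a least-norm computation, parallel to those for first- and second-order feedback codes [12], [15]. For $|\lambda|>1$, let $j(\lambda)$ be the least loss of a detector (1) for which $\lambda$ is an eigenvalue of $\Delta$. It is infinite if $G(\lambda)=0$. Put
$$\chi(\lambda)=\frac{|\lambda|^2-1}{|\lambda^2-1|}\in(0,1].$$
This equals 1 exactly when $\lambda$ is real.

**Proposition 2.** *If $|\lambda|>1$ and $G(\lambda)\ne0$, then*
$$\frac2{1+\chi(\lambda)}\le\frac{j(\lambda)\|G(\lambda)\|^2}{|\lambda|^2-1}\le\frac2{1-\chi(\lambda)},\tag{4}$$
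*with equality on the left for real $\lambda$. Consequently $\delta_{TI}\le\delta_\circ$ and $J_{TI}(\delta)\ge(\delta^2-1)/M(\delta)^2$. These are equalities when the peak is real at $\delta_\circ$ and at $\delta$, respectively.*

*Proof.* Write $F(z)=\sum_{i\ge1}F_iz^{-i}$, whose loss is $\sum\|F_i\|_F^2$. The number $\lambda$ is an eigenvalue exactly when $F(\lambda)h=b$ for some complex unit vector $b$, where $h=G(\lambda)b$.

Let $X$ be the two-column matrix with block rows $[\operatorname{Re}(\lambda^{-i}h),\operatorname{Im}(\lambda^{-i}h)]$, $i\ge1$. The condition becomes
$$[F_1\ F_2\ \cdots]X=[\operatorname{Re}b,\operatorname{Im}b],$$
whose right side has Frobenius norm 1. The eigenvalues of $X^TX$ are
$$\frac12\left(\frac{|h|^2}{|\lambda|^2-1}\pm\frac{|h^Th|}{|\lambda^2-1|}\right).$$
The loss is at least the reciprocal of the larger one. This gives the left inequality.

For nonreal $\lambda$, the least-norm solution is $[\operatorname{Re}b,\operatorname{Im}b](X^TX)^{-1}X^T$. It is a second-order filter with poles $1/\lambda$ and $1/\bar\lambda$. Its loss is at most the reciprocal of the smaller eigenvalue. Taking $b$ to be a top singular vector gives the right inequality.

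For real $\lambda$, take a real top singular vector $b$ and $F_i=(\lambda^2-1)\lambda^{-i}bh^T/|h|^2$. This first-order filter attains the left bound. The consequences follow from $\chi\le1$ and the monotonicity of $M$. ∎

Thus order two always suffices, and order one suffices when $n=1$. The restriction in [4] to an invertible $n\times n$ matrix $\tilde A$ does not change $\delta_{TI}$ or $J_{TI}$.

### B. A Bound for All Time-Varying Detectors

**Theorem 1.** *Let $d\ge1$ satisfy $G_j=0$ for $j<d$, and put $\ell=d+1$. For all $\gamma>1$ and $\epsilon>0$,*
$$\delta_{TV}(\epsilon)^2\le\gamma^2\sup_{x\ge\ell}\left(\frac{1+x\epsilon\gamma^{2d}M(\gamma)^2}{\gamma^{2\ell}}\right)^{1/x}.\tag{5}$$
*Consequently, for $1\le\gamma<\delta$,*
$$J_{TV}(\delta)\ge\frac{\delta^{2\ell}-\gamma^{2\ell}}{\ell\gamma^{2d}M(\gamma)^2}\ge\frac{\delta^2-\gamma^2}{M(\gamma)^2}.\tag{6}$$

*Proof.* Fix a detector with loss at most $\epsilon$ and a subexponential $e$. Put $D=\gamma^2$, take $c>D^dM(\gamma)^2$, and set $a_t=E_t=0$ for $t<0$.

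*Step 1: an energy balance.* Before time $T$, the signal $h=Gv$ depends only on $v_0,\dots,v_{T-\ell}$. Parseval's identity on $|z|=\gamma$ gives
$$\sum_{t<T}D^{-t}|h_t|^2\le M(\gamma)^2\sum_{t\le T-\ell}D^{-t}|v_t|^2.$$
For $\eta>0$ we have $|\rho_t|^2\le(1+\eta)|h_t|^2+(1+1/\eta)|e_t|^2$, and $\sum D^{-t}|e_t|^2$ is finite. Taking $\eta$ small and using (3), we find $\kappa_0>0$ such that, for all $T$,
$$V_T:=\kappa_0D^T+c\sum_{t\le T-\ell}D^{T-\ell-t}a_tE_t-\sum_{t<T}D^{T-1-t}|\rho_t|^2\ge0.$$
Now $V_{t+1}+|\rho_t|^2=DV_t+ca_{t-d}E_{t-d}$. So there are numbers $p_t\in[0,1]$ with
$$\begin{aligned}E_{t+1}&=E_t+p_t(DV_t+ca_{t-d}E_{t-d}),\\ V_{t+1}&=(1-p_t)(DV_t+ca_{t-d}E_{t-d}).\end{aligned}\tag{7}$$

*Step 2: reduction to separated pulses.* Fix $T$, the numbers $p_t$, and the initial values $E_0=0$, $V_0=\kappa_0$. Regard (7) as defining $Z_T=E_T+V_T$ as a polynomial in $a_0,\dots,a_{T-\ell}$.

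By induction, $E_t$ and $V_t$ involve only indices at most $t-\ell$. Each of their monomials is a product of distinct variables whose indices are at least $\ell$ apart. Hence $Z_T$ is jointly affine in $(a_i,a_j)$ whenever $0<|i-j|<\ell$.

We now use the mass-shifting argument of Motzkin and Straus [16]. If two such variables are both positive, their sum can be moved onto one of them without decreasing $Z_T$. Each move shrinks the support. To bound $Z_T$, we may therefore assume that the indices with $a_s>0$ are at least $\ell$ apart, with $\sum a_s$ unchanged. The iterates of (7) remain nonnegative, and $E_t$ remains nondecreasing.

*Step 3: the gain of each pulse.* The intervals $[s,s+\ell)$ with $a_s>0$ are disjoint subsets of $[0,T)$. For $t$ outside them, $a_{t-d}=0$, so $Z_{t+1}\le DZ_t$. For $t\in[s,s+\ell)$,
$$Z_{t+1}-E_s\le D(Z_t-E_s)+ca_{t-d}E_{t-d},$$
and the last term vanishes unless $t=s+d$. Therefore
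$$Z_{s+\ell}\le(1+ca_s)E_s+D^\ell V_s\le\max\{1+ca_s,D^\ell\}Z_s.$$
It follows that
$$Z_T\le\kappa_0D^T\prod_s\max\{1,(1+ca_s)/D^\ell\}.$$

Take $\epsilon'>\epsilon$ and $T$ so large that $\sum a_s\le\epsilon'T$. If $k\ge1$ factors exceed 1, then $x=T/k\ge\ell$. By the arithmetic–geometric mean inequality, their product is at most $\big((1+c\epsilon'x)/D^\ell\big)^{T/x}$.

The supremum of $\big((1+c\epsilon'x)/D^\ell\big)^{1/x}$ over $x\ge\ell$ is at least 1, which covers $k=0$. Its logarithm is 1-Lipschitz in $c\epsilon'$. Letting $T\to\infty$, $\epsilon'\downarrow\epsilon$ and $c\downarrow D^dM(\gamma)^2$ proves (5).

Finally, replace the 1 in the numerator of (5) by $\gamma^{2\ell}$. Since $(1+bx)^{1/x}$ decreases in $x$ for $b>0$,
$$\delta_{TV}^{2\ell}\le\gamma^{2\ell}+\ell\epsilon\gamma^{2d}M(\gamma)^2.$$
This gives the first inequality in (6), with $\gamma=1$ by continuity. The second follows from the convexity of $s\mapsto s^\ell$. ∎

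**Remark 3.** Step 1 also holds with $d=0$, and then $Z_{t+1}\le\max\{D,1+ca_t\}Z_t$. So a detector with $a_t\le\epsilon$ at every step has rate at most $\delta_\circ(\epsilon)$, which is the usual small-gain conclusion. Any rate above $\delta_\circ$ comes from spending the budget unevenly.

### C. Scalar Periodic Detectors

A *test signal* is a real sequence $(v_t)_{t\in\mathbb Z}$ satisfying $v_{t+N}=\Lambda v_t$ for some $N\ge1$ and $\Lambda>1$, whose response $h=Gv$ is nonzero. Put
$$Y_t=\sum_{-\infty<s<t}|h_s|^2.$$
Then $Y_t>0$ and $Y_{t+N}=\Lambda^2Y_t$. The next construction is the single-message code of [11], [12], written as a detector.

**Lemma 1.** *Every test signal yields a stable, first-order, $N$-periodic detector with rate at least $\Lambda^{1/N}$ and loss*
$$\frac1N\sum_{t=0}^{N-1}\frac{|v_t|^2}{Y_t}.\tag{8}$$

*Proof.* Take $F_{ts}=v_th_s^T/Y_t$. It is realized by the scalar recursion
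$$\zeta_{t+1}=\sqrt{Y_t/Y_{t+1}}\,\zeta_t+h_t^T\rho_t/\sqrt{Y_{t+1}},\qquad\zeta_0=0,$$
with output $v_t\zeta_t/\sqrt{Y_t}$. The coefficients are $N$-periodic, and the multiplier over one period is $1/\Lambda$. Since $a_t=(1-Y_0/Y_t)|v_t|^2/Y_t$, the loss is (8).

Choose $s_0\ge0$ with $h_{s_0}\ne0$. Let $\rho_t=h_t$ for $t\ge0$, except that $\rho_{s_0}=(1+Y_0/|h_{s_0}|^2)h_{s_0}$. Then $(F\rho)_t=v_t$ for $t>s_0$. As $G$ is stable, $e=\rho-GF\rho$ is bounded. Thus $\rho$ solves (2), and its growth is $\Lambda^{1/N}$. ∎

**Theorem 2.** *The supremum $\delta_{TV}(\epsilon)$ is unchanged if only stable first-order periodic detectors are allowed.*

*Proof.* Take a detector with loss at most $\epsilon$ and a subexponential $e$ with growth greater than $\delta>1$. Let $v$ be its output, $h=Gv$ and $Y_t=\sum_{0\le s<t}|h_s|^2$. Fix $\eta>0$ and put $b_T=1+\eta^{-1}\sum_{t<T}|e_t|^2$. By (3),
$$|v_t|^2\le(1+\eta)a_t(Y_t+b_T),\qquad t<T.\tag{9}$$
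Since $b_T$ is subexponential, $Y_T\ge\delta^{2T}b_T$ for infinitely many $T$. We let $T\to\infty$ through these values.

Let $\bar v$ be $v$ truncated to $[0,T)$, and put $\bar h=G\bar v$. Define
$$N=\lceil(1+2\eta)T\rceil,\qquad \Lambda^2=b_T^{-1}\sum_{t<N}|\bar h_t|^2\ge\delta^{2T}.$$
After time $T$, $\bar h$ is a free response of a fixed stable observable realization of $G$. Since $N-T\to\infty$, only a fraction $o(1)$ of its energy lies at times $t\ge N$.

Consider the test signal $v^*_t=\sum_{j\in\mathbb Z}\Lambda^j\bar v_{t-jN}$. On $(-\infty,N)$ its response has two main pieces: $\bar h_t$ on $[0,N)$, and $\Lambda^{-1}\bar h_{t+N}$ on $[-N,0)$. The second piece has energy $b_T$. The remainder has $\ell^2$ norm at most
$$\big(o(\Lambda^{-1})+O(\Lambda^{-2})\big)\|\bar h\|_2=o(\sqrt{b_T}).$$
Hence $Y_t^*\ge(1-o(1))(Y_t+b_T)$, uniformly for $0\le t<T$.

By (8) and (9), the resulting detector has loss at most $(1+o(1))\epsilon(1+\eta)/(1+2\eta)$, which is eventually below $\epsilon$. Its rate is at least $\delta^{T/N}$. Let $\eta\downarrow0$. ∎

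### D. The Largest Possible Gain in Rate

For $\delta>1$, define
$$\Phi(\delta)=\delta\,\sup_{x\ge2}\Big(\delta^{-4}+(1-\delta^{-2})x\Big)^{1/(2x)}.\tag{10}$$
The base is at most $x$, and also at most $1+2x\log\delta$. Hence
$$\Phi(\delta)\le\min\{e^{1/(2e)}\delta,\ \delta^2\}.$$
Taking $x=e$ shows that $\Phi(\delta)/\delta\to e^{1/(2e)}\approx1.202$ as $\delta\to\infty$. Taking $x=(1-\delta^{-2})^{-1/2}$ shows that $\log\Phi(\delta)/\log\delta\to2$ as $\delta\downarrow1$.

**Theorem 3.** *For every plant and every $\epsilon>0$, we have $\delta_{TV}(\epsilon)\le\Phi(\delta_\circ(\epsilon))$. In particular, if the peak is real at $\delta_\circ(\epsilon)$, then*
$$\delta_{TV}(\epsilon)\le\Phi(\delta_{TI}(\epsilon)).$$
*Conversely, fix any $\epsilon>0$ and $\delta>1$. There are single-input single-output plants of increasing order, with a real peak, for which $\delta_{TI}(\epsilon)=\delta_\circ(\epsilon)=\delta$ and $\delta_{TV}(\epsilon)\to\Phi(\delta)$.*

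*Proof.* For the bounds, use (5) with $d=1$ and $\gamma=\delta_\circ$, together with Proposition 2.

For the converse we use a plant with a short path and a long path. Choose $g>0$ with $\epsilon g^2=\delta^2-1$, and let
$$G(z)=g\left[\Big(1-\frac1n\Big)\frac\delta z+\frac1n\Big(\frac\delta z\Big)^n\right].$$
Its coefficients are nonnegative and $M(\delta)=g$. So $\delta_{TI}=\delta_\circ=\delta$.

The detector sends a train of pulses around the short path. It then waits, at no cost, for the last pulse to return through the long path. Fix $x>2$ and put
$$\beta=1+x\epsilon G_1^2,\qquad m+1=\left\lfloor\frac{n-1}{x-2}\right\rfloor,\qquad N=2m+n+1.$$
Let $\Lambda^2=x\epsilon G_n^2\beta^m$, which exceeds 1 for large $n$. Define a test signal on $[0,N)$ by $v_{2j}=\sqrt{x\epsilon\beta^j}$ for $0\le j\le m$, and by zero elsewhere.

All terms in the convolution $Gv$ are nonnegative. Thus $Y_N\ge h_{N-1}^2\ge G_n^2v_{2m}^2=\Lambda^2$, which gives $Y_0\ge1$. Also $Y_{2j+2}\ge Y_{2j}+G_1^2v_{2j}^2$, so $Y_{2j}\ge\beta^j$ for $0\le j\le m$ by induction. The loss (8) is therefore at most $(m+1)x\epsilon/N\le\epsilon$.

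As $n\to\infty$, we have $m/N\to1/x$, $n/N\to1-2/x$ and $\beta\to1+x\delta^2(\delta^2-1)$. Hence
$$\Lambda^{1/N}\to\delta\Big(\delta^{-4}+(1-\delta^{-2})x\Big)^{1/(2x)}.$$
The plants do not depend on $x$, so we may take the supremum over $x>2$. ∎

When the peak is not real, $\delta_{TI}$ can be smaller than $\delta_\circ$. The gain from time variation can then be larger, but it remains universally bounded.

**Theorem 4.** *For every plant and every $\epsilon>0$,*
$$\delta_{TV}(\epsilon)\le\min\{3\,\delta_{TI}(\epsilon),\ \delta_{TI}(\epsilon)^6\}.$$
*The exponent 6 cannot be replaced by any number below 3, even for single-input single-output plants.*

*Proof.* In Steps 1 and 2 we fix $\delta>\delta_{TI}(\epsilon)$ and prove the bounds with $\delta$ in place of $\delta_{TI}$.

*Step 1: the factor 3.* Let $b_1,b_2$ be real unit vectors. No detector $\alpha b_2b_1^T/z$ with real $|\alpha|\le\sqrt\epsilon$ has rate $\delta$ or more. So on $|z|>\delta$ the function
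$$\varphi(z)=\sqrt\epsilon\,b_1^TG(z)b_2/z$$
omits $(-\infty,-1]\cup[1,\infty)$.

As in the gain-margin problem [17], we map the disc conformally onto this slit plane and write $\varphi=2\psi/(1+\psi^2)$, with $\psi$ analytic and $|\psi|<1$. The function $\psi$ vanishes to order at least two at infinity. On $|z|=2\delta$, the Schwarz lemma gives $|\psi|\le1/4$ and hence $|\varphi|\le8/15$.

Since $\|G\|\le\|\operatorname{Re}G\|+\|\operatorname{Im}G\|$, we obtain $\sqrt\epsilon M(2\delta)\le\frac{16}{15}\cdot2\delta$. By (6),
$$\delta_{TV}^2\le4\delta^2\left(1+\tfrac{256}{225}\right)<9\delta^2.$$

*Step 2: the exponent 6.* Put
$$D=\delta^2,\qquad\mu=D-1,\qquad q=D/z^2,\qquad\beta=3\mu/\sqrt{5D}.$$
On $|z|=\delta$ we have $|z^2-1|^2=\mu^2+D|1-q|^2$. At nonreal points of this circle, (4) and $\chi\le\frac14+\chi^2$ give
$$\epsilon\|G(z)\|^2\le\frac{2\mu(1+\chi)}{1-\chi^2}\le\frac{5\mu}2\left(1+\frac{\beta^2}{|1-q|^2}\right).$$
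For every complex $q$,
$$|1+\beta-q|^2=(1+\beta)|1-q|^2+\beta(1-|q|^2)+\beta^2.$$
Thus $G(z)(1-q)/(1+\beta-q)$ has squared norm at most $5\mu/(2\epsilon)$ on $|z|=\delta$. By the maximum principle, the same holds outside that circle. With $s=1-D^{-2}$, we get on $|z|=D$
$$\epsilon\|G(z)\|^2\le\frac{5\mu}2\left(1+\beta+\frac{\beta s+\beta^2}{|1-q|^2}\right).\tag{11}$$

Let $f(z)=\sum_{j\ge0}f_jz^{-j}$ be vector valued with $\sum|f_j|^2\le1$. Write $\langle\cdot\rangle$ for the mean on $|z|=D$. Then $\langle|f|^2\rangle\le1$ and $\langle|1-q|^{-2}\rangle=1/s$. Applying Cauchy–Schwarz to the even and odd parts of $f$ gives, on that circle,
$$\tfrac12\big(|f(z)|^2+|f(-z)|^2\big)\le\frac1{1-D^{-4}}\le\frac D{2s}.$$
The right side of (11) is even in $z$. Therefore
$$\epsilon\langle|G^Tf|^2\rangle\le\frac{5\mu}2\left[1+\beta+\frac D2\Big(\frac\beta s+\frac{\beta^2}{s^2}\Big)\right].$$
Here $1+\beta\le D^2$ and $\beta/s\le3D/(2\sqrt5)$. So the bracket is at most $\big(1+\frac3{4\sqrt5}+\frac9{40}\big)D^3<\frac85D^3$, and
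$$\langle|G^Tf|^2\rangle\le\kappa:=4\mu D^3/\epsilon.$$

Now take any detector with loss at most $\epsilon$, and let $h=Gv$. If $G^Tf=\sum c_jz^{-j}$, then
$$\sum_{j<T}f_j^Th_{T-1-j}=\sum_{j<T}c_j^Tv_{T-1-j},\qquad\sum_j D^{-2j}|c_j|^2\le\kappa.$$
Apply Cauchy–Schwarz and maximize over $f$ to obtain
$$\sum_{t<T}|h_t|^2\le\kappa\sum_{t<T}D^{2(T-1-t)}|v_t|^2.$$
For subexponential $e$ and any $\kappa'>\kappa$, there is thus a constant $\kappa_0$ with
$$E_T\le Z_T:=\kappa_0D^{2T}+\kappa'\sum_{t<T}D^{2(T-1-t)}|v_t|^2.$$
By (3), $Z_{T+1}\le(D^2+\kappa'a_T)Z_T$. The arithmetic–geometric mean inequality yields
$$\delta_{TV}^2\le D^2+4\mu D^3\le D^6.$$
The last step uses $D^4-1=\mu(1+D+D^2+D^3)\ge4\mu D$. Hence $\delta_{TV}\le\delta^6$.

*Step 3: the exponent is at least 3.* Fix $\sigma>1$, and now let $\delta>1$ be close to 1. For large $n\equiv1\pmod4$, choose $g>0$ with $\epsilon g^2(1+2/n)^2=2(\delta^2-1)$, and let
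$$G(z)=g\left[\frac{z^{-1}-z^{-3}}2+\frac1n\Big(\frac\delta z\Big)^n\right].$$
For $|\lambda|>\delta$,
$$(1+\chi)\frac{|\lambda^{-1}-\lambda^{-3}|}2=\frac{|\lambda^2-1|+|\lambda|^2-1}{2|\lambda|^3}\le1.$$
So $(1+\chi)|G(\lambda)|^2\le g^2(1+2/n)^2$, and (4) gives $\delta_{TI}\le\delta$.

For odd $m$, put
$$N=2m+n+1,\qquad c=\frac{g^2(1+1/\sigma)^2}{4(\sigma^2-1)},\qquad\Lambda^2=\frac{G_n^2\sigma^{2m}}{c\sigma^2}.$$
Define a test signal on $[0,N)$ by $v_{2j}=(-\sigma)^j$ for $0\le j\le m$, and by zero elsewhere. Since 4 divides $N$, all terms contributing to $h_{2j+1}$ have sign $(-1)^j$.

Thus $Y_N\ge G_n^2\sigma^{2m}$, so $Y_0\ge c\sigma^2$. Also $h_{2j+1}^2\ge c(\sigma^2-1)\sigma^{2j}$ for $1\le j\le m$. Hence $Y_{2j}\ge c\sigma^{2j}$ for $0\le j\le m$, and the loss is at most $(m+1)/(cN)$.

As $n\to\infty$,
$$c\epsilon\to\theta:=\frac{(\delta^2-1)(1+1/\sigma)^2}{2(\sigma^2-1)},$$
and $\theta<1/2$ when $\delta$ is close to 1. Choose the largest odd $m$ with $m+1\le c\epsilon N$. Then the loss is at most $\epsilon$ and $m/N\to\theta$, so
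$$\liminf_{n\to\infty}\log\delta_{TV}\ge(1-2\theta)\log\delta+\theta\log\sigma.$$
Divide by $\log\delta$ and let $\delta\downarrow1$. The right side tends to $1+(1+1/\sigma)^2\log\sigma/(\sigma^2-1)$, which tends to 3 as $\sigma\downarrow1$. ∎

### E. Performance Loss

We finally fix the rate and compare losses, as in the optimization problem of [4].

**Theorem 5.** *Let the plant have order $n$ and relative degree $d$.*

*(a) As $\delta\downarrow1$,*
$$J_{TV}(\delta)\sim\frac{\delta^2-1}{M(1)^2},\qquad\frac{J_{TI}(\delta)}{J_{TV}(\delta)}\to\frac{M(1)^2}{\max\{\frac12M(1)^2,\|G(1)\|^2,\|G(-1)\|^2\}}\in[1,2].$$

*(b) As $\delta\to\infty$,*
$$J_{TV}(\delta)\sim\frac{\delta^{2d+2}}{(d+1)\|G_d\|^2},\qquad\frac{J_{TI}(\delta)}{J_{TV}(\delta)}\to d+1.$$

*(c) If the peak is real at $\delta$, then $J_{TI}(\delta)\le e(4n+1)J_{TV}(\delta)$. This factor cannot be replaced by any number below $n+1$.*

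*Proof.* (a) The lower bound on $J_{TV}$ is (6) with $\gamma=1$.

For the upper bound, take $\omega\in2\pi\mathbb Q\setminus\pi\mathbb Z$ with $G(e^{i\omega})\neq0$, and a unit top singular vector $b$ of $G(e^{i\omega})$. Put $\lambda=\delta e^{i\omega}$ and $v_t=\operatorname{Re}(\lambda^tb)$. The average of $\delta^{-2t}|v_t|^2$ over a period is $1/2$, while
$$Y_t=\tfrac12\delta^{2t}\left(\frac{|G(\lambda)b|^2}{\delta^2-1}+O(1)\right).$$
So (8) is asymptotic to $(\delta^2-1)/\|G(e^{i\omega})\|^2$. Such $\omega$ are dense, which proves the first claim.

Next, $J_{TI}(\delta)=\inf_{|\lambda|\ge\delta}j(\lambda)$. Proposition 2 at $\lambda=\pm\delta$, and at $\lambda=\delta e^{i\omega}$ where $\chi\to0$, gives the required upper bound on $J_{TI}$. Near-minimizers satisfy $|\lambda|^2-1\le M(1)^2j(\lambda)\to0$. Along a subsequence they converge to a point of the unit circle, and $\chi\to0$ unless that point is $\pm1$. The left inequality in (4) then gives the matching lower bound.

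(b) Put $\ell=d+1$. In (6), let $\delta\to\infty$ and then $\gamma\to\infty$, using $\gamma^dM(\gamma)\to\|G_d\|$. This gives the lower bound on $J_{TV}$.

For the upper bound, let $b$ be a real unit top singular vector of $G_d$. Take $v_t=\delta^tb$ for $t\in\ell\mathbb Z$, and zero elsewhere. Then $h_{-1}=\delta^{-\ell}(G_db+o(1))$, and the loss is $1/(\ell Y_0)\le1/(\ell|h_{-1}|^2)$.

By Proposition 2, $J_{TI}$ lies between $(\delta^2-1)/M(\delta)^2$ and $(\delta^2-1)/\|G(\delta)\|^2$. Both are asymptotic to $\delta^{2\ell}/\|G_d\|^2$.

(c) We use the classical Bernstein–Walsh argument. Let $\pi_1,\dots,\pi_n$ be the eigenvalues of $\Gamma$. The function
$$G(z)\prod_{i=1}^n\frac{\delta(z-\pi_i)}{\delta^2-\bar\pi_iz}$$
is analytic on $|z|\le\delta$ and bounded there by $M(\delta)$. Put $\gamma=(4n\delta+1)/(4n+1)$. Since $|\pi_i|<1$, on $|z|=\gamma$ each factor has modulus at least
$$\frac{\delta(\gamma-1)}{\delta^2-\gamma}=\left(1+\frac{\delta+1}{4n\delta}\right)^{-1}\ge e^{-1/(2n)}.$$
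So $M(\gamma)^2\le eM(\delta)^2$. Also $\delta^2-\gamma^2\ge(\delta^2-1)/(4n+1)$. The bound follows from (6) and Proposition 2. The last claim is (b) for $G=z^{-n}$. ∎

## V. NUMERICAL EXAMPLES

The numbers below are evaluations of the formulas above. No simulation is involved.

The design in [4] uses $\delta=1.03$. The supremum in (10) is then attained near $x=10.8$, and $\Phi(1.03)\approx1.0498$. Consider any plant with a real peak at 1.03, with the budget that the optimal detector (1) needs for that rate. No time-varying detector within this budget reaches the rate 1.05, whatever its order or schedule. For suitable plants of this kind, a scalar periodic detector exceeds 1.049.

For the pure delay $G=z^{-n}$, both problems can be solved at every rate. The test signal in the proof of Theorem 5(b) has $Y_0=1/(\delta^{2n+2}-1)$, so it attains (6) with $\gamma=1$. Thus
$$J_{TV}(\delta)=\frac{\delta^{2n+2}-1}{n+1},\qquad J_{TI}(\delta)=\delta^{2n}(\delta^2-1).$$
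For $n=3$ and $\delta=1.2$, these losses are about 0.825 and 1.314. The optimal time-varying detector above acts only once every four samples.
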